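# An Odd Cycle Criterion for Total Effects and Multi-Factor Models with Correlated Errors, under a Sharp Connectivity Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k\ge2$ unobserved variables are measured by surrogate variables with unrestricted loadings and correlated errors. Let $H$ be the complement of the covariance or concentration graph of the errors. For a single unobserved variable, identifiability is known to be governed by the odd cycles of $H$. We extend this result to every $k$, provided that $H$ is $2k^2$-connected.

For almost all parameter values, every observationally equivalent parameter arises from a two-coloring of $H$ and one $k\times k$ matrix. This yields a necessary and sufficient graphical criterion for identifiability of the model, which can be tested in polynomial time for fixed $k$. For $k=2$ we obtain an explicit criterion for the total effect of an unobserved treatment on an unobserved response. The connectivity $2k^2$ is best possible. It also guarantees that almost every rectangular matrix of rank $k$ is determined by its observed entries.

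## 1 INTRODUCTION

### 1.1 BACKGROUND

A treatment or a response is often available only through surrogate variables, such as the items of a questionnaire, whose errors may be correlated. Kuroki, Cai and Motogaito (2005) gave sufficient conditions for identifying a squared total effect in this situation. They relied on the theory of single factor models of Stanghellini (1997) and Vicard (2000): such a model is identified up to signs exactly when every component of the complementary graph $H$ of the errors contains an odd cycle. They left several unobserved variables, that is, multi-factor models with correlated errors, as a problem for future work.

Grzebyk, Wild and Chouanière (2004) gave a sufficient condition for $k$ factors, and Bekker and ten Berge (1997) treated uncorrelated errors. The problem also arises in low rank matrix completion (Singer and Cucuringu, 2010; Jackson, Jordán and Tanigawa, 2014). The closest results known to us are due to Garamvölgyi, Jackson, Jordán and Villányi (2025). For a large number $n$ of observed variables, they prove uniqueness when the minimum degree of $H$ is at least about $(n+k)/2$. For rectangular matrices, they prove uniqueness when the bipartite graph of observed entries has connectivity of order $k^3$.

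Connectivity alone cannot identify a factor model. If $H$ is bipartite, we may transform the loadings of one class by a matrix $A$, and those of the other class by its inverse transpose. We call this operation a twist. Our main result is that, for generic unrestricted loadings and a $2k^2$-connected graph $H$, **twists are the only source of ambiguity** (Theorem 1).

Under these assumptions, identifiability depends only on how far $H$ is from being bipartite (Theorems 2 and 3). For rectangular matrices, the connectivity of order $k^3$ is reduced to $2k^2$ (Corollary 1), which is optimal for every $k\ge2$ (Theorem 4). The uniqueness statements are global: the competing parameter need not be generic or close to the true one.

The proof uses a random ordering of the vertices. This idea comes from Villányi's (2025) proof that $d(d+1)$-connected graphs are globally rigid in $\mathbb R^d$. We apply it to orthogonal representations, which we examine vertex by vertex as in Lovász, Saks and Schrijver (1989).

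### 1.2 PROBLEM DESCRIPTION

Kuroki et al. (2005) describe a study in which hostility $X$ is measured by 8 items and symptom load $Y$ by 13 items. Suppose that $X\to Y$, that each variable has one reference item, and that every other item may reflect both variables. Allow the errors to be correlated within each questionnaire, but not between the questionnaires. Then $H$ is the complete bipartite graph $K_{8,13}$, and the total effect $\tau_{yx}$ is not identifiable.

We ask which pairs of errors within the questionnaires must be assumed uncorrelated in order to identify $\tau_{yx}$. Since $K_{8,13}$ is 8-connected, Theorem 3 answers this completely. Three disjoint pairs in one questionnaire suffice. Two disjoint pairs in one questionnaire and one pair in the other do not, although the number of restrictions is the same.

## 2 PRELIMINARIES

### 2.1 PATH DIAGRAM

Let $F_1,\dots,F_k$ be unobserved variables with variance one. Each $F_i$ is a parent of all later ones, so their positive definite correlation matrix $\Phi$ is unrestricted. The observed vector is $\boldsymbol S=\Lambda\boldsymbol F+\boldsymbol e$, where $\boldsymbol F$ and $\boldsymbol e$ are independent and normal with mean zero. Its covariance matrix is

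$$\Sigma=C+\Psi,\qquad C=\Lambda\Phi\Lambda',\qquad \Psi=\mathrm{cov}(\boldsymbol e).$$

**DEFINITION 1 (MULTI-FACTOR MODEL WITH CORRELATED ERRORS)**

Let $H$ be a simple undirected graph on $V=\{1,\dots,n\}$. A parameter is a pair $(C,\Psi)$, with $C$ positive semidefinite of rank $k$ and $\Psi$ positive definite. In the *covariance version*, $\Psi_{uv}=0$ for every edge $uv$ of $H$. In the *concentration version*, $(\Psi^{-1})_{uv}=0$ for every edge $uv$ of $H$. □

The concentration version corresponds to the moral graph conditions of Kuroki et al. (2005). Our results hold for both versions.

To give the factors a meaning, let $S_i$ be a reference surrogate for $F_i$ $(i\le k)$: it loads on $F_i$ alone, with a positive loading. This requires only that the leading $k\times k$ block of $C$ be nonsingular, and $\Phi$ is then the correlation matrix of that block. By the back door criterion, the total effect of $F_i$ on $F_j$ $(i<j)$ is the coefficient of $F_i$ in the regression of $F_j$ on $F_1,\dots,F_i$. Thus these total effects are functions of $C$.

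A function of the parameter is *identifiable* if, for almost all parameters, it takes the same value at every parameter with the same $\Sigma$ at which it is defined. The model is identifiable if $(C,\Psi)$ is. It is *locally identifiable* if almost every parameter is isolated among those with the same $\Sigma$.

A graph is $\kappa$-*connected* if it has more than $\kappa$ vertices and remains connected after deleting any set of fewer than $\kappa$ vertices. Let $b(H)$ be the least number of vertices meeting all odd cycles of $H$. Put $k^*=k(k+1)/2$.

### 2.2 LEMMAS

Let $P$ and $Q$ be real $n\times k$ matrices with rows $p_v'$ and $q_v'$. We call $Q$ *equivalent* to $P$ if

$$q_u'q_v=p_u'p_v\qquad\text{for every edge }uv\text{ of }H.\tag{1}$$

We call $P$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $P$ is generic, and any $k$ rows of a generic $P$ are linearly independent.

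**LEMMA 1**

The model is identifiable if and only if, for almost all $P$, every equivalent $Q$ of rank $k$ satisfies $QQ'=PP'$. The same holds for local identifiability, with $QQ'$ restricted to a neighborhood of $PP'$. □

**PROOF OF LEMMA 1**

Put $(\Gamma,B)=(C,\Psi)$ in the covariance version, and $(\Gamma,B)=(\Psi^{-1}-\Sigma^{-1},\Psi^{-1})$ in the concentration version. Then, respectively,

$$\Sigma=B+\Gamma\qquad\text{or}\qquad\Sigma^{-1}=B-\Gamma.\tag{2}$$

This is a smooth reparametrization. The matrix $\Gamma$ is positive semidefinite of rank $k$, and $B$ is positive definite with zeros on the edges of $H$. The only further condition is that the right side of (2) be positive definite.

Write $\Gamma=PP'$. By (2), another parameter with the same $\Sigma$ has the form $(QQ',\,B\pm(PP'-QQ'))$, with $Q$ equivalent to $P$. Conversely, an equivalent $Q$ of rank $k$ gives such a parameter whenever $QQ'$ is close to $PP'$ or the diagonal of $B$ is large enough. The map $P\mapsto PP'$ is a submersion from the matrices of rank $k$ onto the possible $\Gamma$. The lemma now follows from Fubini's theorem. Q.E.D.

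**DEFINITION 2 (SPLIT AND TWIST)**

A *split* is a partition of $V$ into classes $L$ and $R$, one of which may be empty. An edge is *inner* if its ends lie in the same class. For a nonsingular $k\times k$ matrix $A$, the corresponding *twist* of $P$ is

$$q_v=Ap_v\quad(v\in L),\qquad q_v=(A')^{-1}p_v\quad(v\in R).\qquad\square$$

A twist preserves all inner products between the classes. With $M=A'A$, it is therefore equivalent to $P$ exactly when

$$\begin{aligned}p_u'(M-I)p_v&=0&&\text{for inner edges }uv\text{ in }L,\\ p_u'(M^{-1}-I)p_v&=0&&\text{for inner edges }uv\text{ in }R.\end{aligned}\tag{3}$$

If $P$ is generic and $n\ge2k$, one class has at least $k$ vertices. Hence $QQ'=PP'$ exactly when $M=I$.

**DEFINITION 3 (LOCKED SPLIT)**

A split is *locked* if, for almost all $P$, the only positive definite solution of (3) is $M=I$. □

This property depends only on $k$ and on the pair of graphs formed by the inner edges. For $k=1$, a split is locked exactly when it has an inner edge. Thus "every split is locked" generalizes "$H$ contains an odd cycle".

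We count dimensions by transcendence degree over $\mathbb Q$. A subspace is *defined over* a field $K\subset\mathbb R$ if it has a basis with entries in $K$.

**LEMMA 2**

(1) If a vector lies in a $t$-dimensional subspace defined over $K$, adjoining its entries raises the transcendence degree by at most $t$.

(2) Let $U_1\subset X\subset U_2\subset\mathbb R^{2k}$ have dimensions $a$, $k$ and $2k-b$, with $U_1$ and $U_2$ defined over $K$. Then $X$ is defined over an extension of $K$ of transcendence degree at most $(k-a)(k-b)$. □

For (1), use coordinates in a basis over $K$. For (2), use the reduced echelon basis of $X/U_1$ in $U_2/U_1$.

**LEMMA 3**

Let $P$ be generic. If (3) has a positive definite solution $M\ne I$, then some set of at most $k^*$ vertices meets all inner edges. □

**PROOF OF LEMMA 3**

Put $D_v=M-I$ for $v\in L$ and $D_v=M^{-1}-I$ for $v\in R$. These matrices are nonzero. Among the vertices with $D_vp_v\neq0$, choose a maximal set $U$ containing no inner edge. Then $Z=V\setminus U$ meets all inner edges.

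Each $v\in Z$ satisfies either $D_vp_v=0$, or $(D_up_u)'p_v=0$ for some $u\in U$. Hence $p_v$ lies in a proper subspace defined over the field generated by $M$ and the $p_u$ $(u\in U)$. Adjoin first $M$, then these $p_u$, and then the remaining $p_v$. Lemma 2 gives

$$kn\le k^*+k|U|+(k-1)|Z|=k^*+kn-|Z|.$$

Q.E.D.

## 3 IDENTIFIABILITY CRITERIA

We first describe all observationally equivalent parameters, whether or not the model is identifiable.

**THEOREM 1**

Suppose that $k\ge2$, that $H$ is $2k^2$-connected and that $P$ is generic. Then every real $n\times k$ matrix $Q$ equivalent to $P$ is a twist of $P$. □

**PROOF OF THEOREM 1**

Equip $\mathbb R^{2k}$ with the nondegenerate form $\langle(y,z),(\tilde y,\tilde z)\rangle=y'\tilde y-z'\tilde z$, and put $x_v=(p_v,q_v)$. By (1), adjacent vertices have orthogonal vectors. Any $k$ of the $x_v$ are linearly independent. Steps 1–5 prove that

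$$\text{all }x_v\text{ lie in }X\cup X^\perp\text{ for some }k\text{-dimensional subspace }X.\tag{4}$$

Suppose that (4) is false.

*Step 1: Classification of the vertices.* Let $N_v$ be the span of the vectors of the neighbors of $v$. Then $\dim N_v\ge k$ and $x_v\in N_v^\perp$. Call $v$ *flat* if $\dim N_v=k$. In that case call the unordered pair $\{N_v,N_v^\perp\}$ a *block*. The two members of a block may coincide, but distinct blocks have no common member.

A vertex $u$ *belongs* to a block if $x_u$ lies in one of its members. A flat vertex and all its neighbors belong to the block that it defines. We call a vertex

- a *joint*, if it belongs to at least two blocks;
- a *core* vertex, if it belongs to exactly one block and is flat;
- a *border* vertex, if it belongs to exactly one block and is not flat;
- *loose*, if it belongs to no block.

Let $W$ be the set of vertices that are not core vertices. We claim that each block contains at least $2k^2$ vertices of $W$.

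If the block has no core vertex, take the neighbors of a flat vertex that defines it. Otherwise, note that all neighbors of its core vertices belong to the block. Since (4) is false, some vertex lies outside the block. The vertices of $W$ in the block separate that vertex from the core vertices, and connectivity proves the claim.

In particular, $W$ is nonempty, since $W=V$ if there are no blocks.

*Step 2: A lower bound.* Fix $w\in W$. By (1) and genericity, $q_w\neq0$. Replacing every $q_v$ by $Oq_v$, with $O$ orthogonal, is an isometry of the form. It changes neither the classification nor the failure of (4). Since $k\ge2$, we may therefore assume that an entry of $q_w$ is transcendental over the field generated by $P$. The vectors $x_v$ $(v\in W)$ then generate a field of transcendence degree at least $k|W|+1$.

Give the vertices of $W$ independent uniform times in $[0,1]$. Starting from $\mathbb Q$, enlarge the field in three rounds:

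1. Adjoin the vectors of the joints, in order of time.
2. For each block in turn, extend the field as in Lemma 2, so that its members are defined over it.
3. Adjoin the vectors of the border and loose vertices, in order of time.

Let $k+\epsilon(v)$ be the increase in transcendence degree at a vertex $v$, and let $\gamma(\beta)$ be the increase at a block $\beta$. For every ordering,

$$\sum_{v\in W}\epsilon(v)+\sum_\beta\gamma(\beta)\ge1.\tag{5}$$

We show that the left side has expectation at most zero.

*Step 3: Loose and border vertices.* Let $v$ be loose, with degree $\Delta\ge2k^2$. Neither $v$ nor any neighbor of $v$ is flat. Thus $\dim N_v\ge k+1$, and all neighbors lie in $W$. Neighbors with a smaller time are adjoined before $v$. If their vectors have rank $r$, then $\epsilon(v)\le k-r$.

The number $j$ of these neighbors is uniform on $\{0,\dots,\Delta\}$. For $j\le k$ we have $r=j$. For $j>k$, at least one of the remaining $\Delta-k$ neighbors lies outside the span of the first $k$. Hence, given $j$, we have $r\ge k+1$ with probability at least $(j-k)/(\Delta-k)$. Summing over $j$ gives

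$$E\,\epsilon(v)\le\frac{k(k+1)-(\Delta-k+1)}{2(\Delta+1)}\le0,\tag{6}$$

because $\Delta+1\ge2k^2+1\ge k^2+2k$.

Next let $v$ be a border vertex of $\{X,X^\perp\}$, with $x_v\in X$. After round 2 both members are defined over the field, so $\epsilon(v)\le0$. If $X\neq X^\perp$ and $x_v\in X\cap X^\perp$, then $\epsilon(v)\le-1$.

Otherwise $X$ is the only member of any block that contains $x_v$. Since $v$ is not flat, it has a neighbor $u$ with $x_u\notin X^\perp$. If $u$ were flat, then $x_v\in N_u$ would force $N_u=X$, and hence $x_u\in X^\perp$. So $u$ is not flat, and $u\in W$. With probability at least $1/2$, $u$ is adjoined before $v$. In that event $x_v$ lies in the $(k-1)$-dimensional subspace $X\cap x_u^\perp$, which is defined over the current field. In all cases,

$$E\,\epsilon(v)\le-\tfrac12.\tag{7}$$

*Step 4: Joints and blocks.* Fix a block $\beta=\{X,X^\perp\}$. Label each of its joints *left* if its vector lies in $X$, and *right* otherwise. Let there be $a$ left joints and $b$ right joints, and put

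$$m=a+b,\qquad c=\max(k-a,0)\,\max(k-b,0).$$

If $a\ge k$ or $b\ge k$, the joints span one member, and both members are already defined over the field after round 1. Otherwise $X$ contains the $a$ left vectors and is orthogonal to the $b$ right vectors. By Lemma 2,

$$\gamma(\beta)\le c.\tag{8}$$

For a joint $v$ of $\beta$, let $s$ and $o$ count the earlier joints of $\beta$ with the same and with the opposite label. Define

$$\delta_\beta(v)=\begin{cases}0&\text{if }s\ge k\text{ or }o\ge k,\\ k-o&\text{otherwise.}\end{cases}$$

In the first case, the members of $\beta$ are defined over the current field when $v$ is reached. In the second, $x_v$ is orthogonal to $o$ independent vectors that have already been adjoined. In both cases $\epsilon(v)\le\delta_\beta(v)$.

Let each joint $v$ *select*, independently of the times, two distinct blocks $\beta_1,\beta_2$ to which it belongs. If $\delta_{\beta_1}(v)=\delta_{\beta_2}(v)=0$, then $x_v$ lies in two distinct $k$-dimensional subspaces defined over the current field, so $\epsilon(v)\le-1$.

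Put $f(0)=0$, and $f(\delta)=(\delta+1)/2$ for $\delta\ge1$. Then

$$\epsilon(v)\le\Big(f(\delta_{\beta_1}(v))-\tfrac12\Big)+\Big(f(\delta_{\beta_2}(v))-\tfrac12\Big).\tag{9}$$

Indeed, the right side is $-1$ if both $\delta$'s vanish. It is nonnegative if exactly one vanishes, and it is their average if neither does.

We claim that every joint $v$ of $\beta$ satisfies

$$E\,f(\delta_\beta(v))\le\frac{k^2-c}{m}.\tag{10}$$

Suppose first that $c>0$. Then $a,b\le k-1$, so $ab\le m(k-1)/2$ and

$$k^2-c=km-ab\ge m(k+1)/2.\tag{11}$$

Since $f(\delta_\beta(v))\le(k+1)/2$, (10) follows.

Suppose next that $c=0$. Condition on the relative order of the other joints of $\beta$. Then $j=s+o$ is uniform on $\{0,\dots,m-1\}$. A nonzero $\delta_\beta(v)$ requires $s\le k-1$, and is therefore at most $\min(k,\,2k-1-j)$. Hence

$$m\,E\,f(\delta_\beta(v))\le k\cdot\frac{k+1}{2}+\sum_{\delta=1}^{k-1}\frac{\delta+1}{2}=k^2-\frac{(k-1)(k-2)}{4}\le k^2.$$

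This proves (10).

*Step 5: Summation.* Let $h$ be the number of border vertices of $\beta$. By Step 1, $m+h\ge2k^2$. By (6)–(9), the expectation of the left side of (5) is at most $\sum_\beta T_\beta$, where

$$T_\beta=c-\frac h2+\sum_{v\text{ selects }\beta}\Big(E\,f(\delta_\beta(v))-\frac12\Big).$$

There are three cases.

- If $m=0$, then $T_\beta=k^2-h/2\le0$.
- If $m>2k^2$, then $c=0$, and every term of the sum is negative by (10). Hence $T_\beta\le0$.
- If $1\le m\le2k^2$, then $(k^2-c)/m\ge1/2$. This is immediate for $c=0$, and follows from (11) for $c>0$. At most $m$ joints select $\beta$, so

$$T_\beta\le c-\frac h2+m\Big(\frac{k^2-c}{m}-\frac12\Big)=k^2-\frac{m+h}{2}\le0.$$

This contradicts (5), and (4) is proved.

*Step 6: The twist.* Interchanging $X$ and $X^\perp$ if necessary, assume that $L=\{v:x_v\in X\}$ has at least $k$ elements. Put $R=V\setminus L$. The $p_v$ $(v\in L)$ span $\mathbb R^k$, so for some matrix $A$,

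$$X=\{(y,Ay):y\in\mathbb R^k\},\qquad X^\perp=\{(A'z,z):z\in\mathbb R^k\}.$$

Thus $q_v=Ap_v$ on $L$, and $p_v=A'q_v$ on $R$.

If $|R|\ge k$, the second relation shows that $A$ is nonsingular. If $|R|<k$, every $v\in L$ has at least $k$ neighbors in $L$. Then (1) gives $(A'A-I)p_v=0$ for all $v\in L$, so $A'A=I$. In both cases $Q$ is a twist. Q.E.D.

Theorem 1 reduces a system in $nk$ unknowns to systems in a single symmetric $k\times k$ matrix. This gives the multi-factor form of the odd cycle criterion.

**THEOREM 2**

Suppose that $k\ge2$ and that $H$ is $2k^2$-connected.

(1) The model is identifiable if and only if every split of $H$ is locked. In that case all total effects among $F_1,\dots,F_k$ are identifiable.

(2) There is a finite, computable list $\mathcal F_k$ of pairs of graphs, depending only on $k$, such that a split is locked exactly when its inner edges in $L$ and $R$ contain a pair from $\mathcal F_k$. For fixed $k$, condition (1) can be tested in deterministic polynomial time.

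(3) The model is locally identifiable if and only if, for generic $P$ and every split, the matrices $p_up_v'+p_vp_u'$ of the inner edges span all symmetric $k\times k$ matrices.

(4) The model is identifiable if $b(H)>k(k+1)/2$. It is not even locally identifiable if $b(H)<k$. □

**PROOF OF THEOREM 2**

(1) Suppose that every split is locked. By Theorem 1, for almost all $P$ every equivalent $Q$ is a twist with $M=I$. Conversely, suppose that some split is not locked. For a set of $P$ of positive measure, (3) then has a positive definite solution $M\neq I$. The twist with $A=M^{1/2}$ is equivalent to $P$, has rank $k$, and satisfies $QQ'\ne PP'$. Lemma 1 gives both directions.

(2) Let $\mathcal F_k$ consist of the locked pairs of graphs that have no isolated vertices and at most $k^*$ edges each. Adding edges preserves the property of being locked. Conversely, in each class of a split, choose inner edges whose matrices $p_up_v'+p_vp_u'$ form a basis of their span for generic $P$. At most $k^*$ edges are chosen in each class, and they impose the same equations (3). Hence a locked split contains a member of $\mathcal F_k$.

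For a given pair of graphs, the set of $P$ admitting a solution $M\neq I$ is semialgebraic. It is null exactly when its interior is empty, which is decidable (Tarski, 1951). So $\mathcal F_k$ is computable.

By Lemma 3, the inner edges of a split that is not locked are met by a set $Z$ with $|Z|\le k^*$. Since $k^*<2k^2$, the graph $H-Z$ is connected. It thus has at most one proper two-coloring, up to interchange of the colors. It suffices to enumerate the sets $Z$, extend each coloring to $Z$ in all ways, and search for the members of $\mathcal F_k$.

(3) Let $P$ be generic. Suppose that equivalent matrices $Q_t$ satisfy $Q_tQ_t'\to PP'$ and $Q_tQ_t'\ne PP'$. By Theorem 1, along a subsequence they are twists for one split, with $M_t\to I$ and $M_t\ne I$. Along a further subsequence, $(M_t-I)/\|M_t-I\|$ converges to a symmetric $D\neq0$. The matrices $(I-M_t^{-1})/\|M_t-I\|$ have the same limit. By (3), $p_u'Dp_v=0$ on every inner edge, so the spanning condition fails.

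Conversely, suppose that such a $D$ exists for some split. The velocities $Dp_v$ on $L$ and $-Dp_v$ on $R$ solve the linearization of (1). The Jacobian of (1) has constant rank near a generic $P$, so these velocities are tangent to a curve of equivalent matrices. Within the larger class, the derivative of $q_u'q_v$ along the curve is $\pm2p_u'Dp_v$. This is nonzero for some $u,v$, so the model is not locally identifiable.

(4) A set that meets all inner edges of a split meets all odd cycles. If $b(H)>k^*$, Lemma 3 therefore shows that every split is locked.

If $H-Z$ is bipartite and $|Z|<k$, extend its coloring to a split. Choose $z\neq0$ orthogonal to all $p_v$ $(v\in Z)$. Then $M=I+tzz'$ solves (3) for every $t\ge0$. Q.E.D.

The sufficiency in (1) extends to other graphs by propagation, as in Theorem 1 of Kuroki et al. (2005). Suppose that some $2k^2$-connected subgraph has all its splits locked, and that the remaining vertices can be added one at a time, each with at least $k$ earlier neighbors. After an orthogonal transformation, $q_v=p_v$ on the subgraph. Each further $q_v$ is then determined by $k$ independent linear equations, so the model is identifiable.

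We now take $k=2$, with an unobserved treatment $X=F_1$ and an unobserved response $Y=F_2$. The total effect is $\tau_{yx}=C_{12}/\sqrt{C_{11}C_{22}}$.

**THEOREM 3**

Suppose that $k=2$ and that $H$ is 8-connected. Then $\tau_{yx}$ is identifiable if and only if both of the following hold:

(1) After the deletion of any one vertex, $H$ still contains an odd cycle.

(2) There is no split whose inner edges are pairwise disjoint, with at most two in each class and at most three in total.

If either condition fails, then $\tau_{yx}^2$ is not identifiable either. □

**PROOF OF THEOREM 3**

*Sufficiency.* Let $P$ be generic, and suppose that (3) has a positive definite solution $M\neq I$ for some split.

If a vertex $v$ lies on two inner edges, then $Mp_v=p_v$. Both $M-I$ and $M^{-1}-I$ are then nonzero multiples of $zz'$, where $z\ne0$ is orthogonal to $p_v$. Since $z'p_u\ne0$ for $u\neq v$, every inner edge contains $v$. This violates (1).

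Otherwise the inner edges are pairwise disjoint, and by Lemma 3 there are at most three. Three disjoint edges in one class would force $M=I$. Indeed, their matrices $p_up_v'+p_vp_u'$ are generically independent, as the choices $(e_1,e_1)$, $(e_2,e_2)$, $(e_1,e_2)$ of unit vectors show. Hence (2) is violated.

Under (1) and (2), every split is therefore locked, and Theorem 2 applies.

*Necessity.* Put $\rho(P)=(p_1'p_2)^2/(|p_1|^2|p_2|^2)$. On a nonempty open set of $P$, we construct an equivalent $Q$ that depends continuously on $P$, has $q_1,q_2$ independent, and satisfies $\rho(Q)\ne\rho(P)$.

This is enough. Take $B=sI$ in (2), with $s$ large. In the covariance version, the two squared effects are $\rho(P)$ and $\rho(Q)$. In the concentration version, the two matrices $C$ are

$$(sI-PP')^{-1}-s^{-1}I\qquad\text{and}\qquad(sI-PP')^{-1}-(sI-PP'+QQ')^{-1}.$$

Multiplied by $s^2$, they tend to $PP'$ and $QQ'$ as $s\to\infty$. So the squared effects differ for large $s$. By continuity, they differ on an open set of parameters.

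*Suppose that (1) fails.* Then some split has all its inner edges at one vertex $v$. In orthonormal coordinates with first axis along $p_v$, twist by $A=\mathrm{diag}(1,t)$. This satisfies (3).

Let $\theta_i$ be the angle from $p_v$ to $p_i$ $(i=1,2)$. Under the twist, its derivative at $t=1$ is $\pm\frac12\sin2\theta_i$, with the sign given by the class of $i$. At most one of the vertices $1,2$ equals $v$. Hence $\cos^2(\theta_1-\theta_2)$ has a nonzero derivative for almost all $P$. Fixing such a $P$ and a value $t\neq1$ close to 1 gives the required $Q$ on a neighborhood of $P$.

*Suppose that (2) fails.* Each class has at least seven vertices, since every vertex has degree at least eight and at most one inner edge. After interchanging the classes and imposing further equations if necessary, we may assume that the inner edges are $u_1v_1,u_2v_2$ in $L$ and $u_3v_3$ in $R$, all disjoint.

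Fix $M=\mathrm{diag}(2,3)$ and $A=M^{1/2}$. Put $D_1=D_2=M-I$ and $D_3=I-M^{-1}$, and let $J$ be the rotation through a right angle. Equations (3) hold on the family

$$p_{v_i}=t_iJD_ip_{u_i}\qquad(i=1,2,3),$$

where the $t_i$ and all the other vectors are free. Consider three conditions, each of which says that a polynomial in these free parameters is nonzero:

(a) The Jacobian of (3) with respect to $M$ is nonsingular.

(b) $(q_1'q_2)^2|p_1|^2|p_2|^2\ne(p_1'p_2)^2|q_1|^2|q_2|^2$.

(c) $\det(p_1,p_2)\det(q_1,q_2)\neq0$.

For (a), take the three pairs $(p_{u_i},p_{v_i})$ to be

$$\big((1,0),(0,1)\big),\qquad\big((1,1),(2,-1)\big),\qquad\big((1,1),(4,-3)\big).$$

The first two linearized equations force $\dot M=\lambda\,\mathrm{diag}(1,2)$. The third then reads $\lambda/3=0$.

For (b) and (c), suppose first that $\{1,2\}$ is one of the three edges. Give it the second displayed pair if it lies in $L$, and the third if it lies in $R$. The two vectors are independent, their inner product 1 is preserved, and their lengths both increase or both decrease. So (b) and (c) hold.

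Otherwise $p_1$ and $p_2$ can be chosen freely, so (c) can be satisfied. If they are in the same class, (b) holds at $p_1=(1,1)$, $p_2=(1,-1)$. If they are in different classes, it holds at $p_1=p_2=(1,1)$.

None of the three polynomials vanishes identically, so (a)–(c) hold together at some point. By the implicit function theorem, $M$ continues to a positive definite solution of (3) for all nearby $P$. The corresponding twist is the required $Q$. Q.E.D.

As an example, return to Section 1.2, where $H$ is $K_{8,13}$ together with the assumed uncorrelated pairs within the questionnaires. Every split other than the split by questionnaire has a vertex on at least two inner edges. Moreover, $K_{8,13}$ has a unique two-coloring after any one vertex is deleted. Hence $\tau_{yx}$ is identifiable except in exactly two cases:

- All the assumed pairs, if there are any, contain a common item.
- The pairs are disjoint, with at most two in each questionnaire and at most three in total.

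Theorem 1 also determines the connectivity needed to complete a rectangular matrix.

**COROLLARY 1**

Let $k\ge2$, and let $H$ be a $2k^2$-connected bipartite graph with classes $V_1,V_2$. Almost every real $V_1\times V_2$ matrix of rank $k$ is determined, among real matrices of rank at most $k$, by its entries on the edges of $H$. □

**PROOF OF COROLLARY 1**

Write the matrix as $(p_u'p_v)$ with $P$ generic, and a second completion as $(q_u'q_v)$. By Theorem 1, $Q$ is a twist. If $M=I$, there is nothing to prove.

Otherwise take $Z$ as in Lemma 3. Since $H-Z$ is connected, we may assume that $(L,R)$ agrees with $(V_1,V_2)$ outside $Z$. Each vertex of $Z$ has at least $2k^2-k^*\ge k$ neighbors outside $Z$. Hence (1) forces $q_v=Ap_v$ on all of $V_1$, and $q_v=(A')^{-1}p_v$ on all of $V_2$. The two completions agree. Q.E.D.

Finally, we show that the connectivity cannot be lowered. The construction is that of Lovász and Yemini (1982), with complete bipartite graphs in place of cliques.

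**THEOREM 4**

For every $k\ge2$, there are $(2k^2-1)$-connected graphs in which every split is locked, although the model is not locally identifiable. There are also $(2k^2-1)$-connected bipartite graphs for which the conclusion of Corollary 1 fails. □

**PROOF OF THEOREM 4**

Put $\kappa=2k^2-1$, and take an even $t>\max(2k^2,\,3k^*+3)$. Join each $i\in\mathbb Z_t$ to $i\pm1,\dots,i\pm(k^2-1)$ and to $i+t/2$. This graph is $\kappa$-regular and $\kappa$-connected (Harary, 1962). It contains $k^*+1$ disjoint triangles.

Replace each vertex by a copy of $K_{\kappa,\kappa}$, with a left and a right side. Replace each edge by one *link* between the corresponding copies, so that no two links share an end. Deleting fewer than $\kappa$ vertices leaves each copy connected and destroys fewer than $\kappa$ links. Hence the resulting graph $H$ is $\kappa$-connected.

If every link joins a left side to a right side, then $H$ is bipartite. If instead exactly one link of each chosen triangle joins two left sides, then $H$ has $k^*+1$ disjoint odd cycles. In that case every split is locked, by Lemma 3.

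In either graph, choose a $k\times k$ matrix $A_i$ for each copy. Give its left vertices the velocities $A_ip_v$, and its right vertices the velocities $-A_i'p_v$. These solve the linearization of (1) within each copy, and each link imposes one linear equation. The solutions therefore have dimension at least

$$k^2t-\kappa t/2=t/2>k^2.$$

By the constant rank theorem, the matrices equivalent to a generic $P$ form, near $P$, a manifold of dimension greater than $k^2$. The twists form finitely many sets of dimension at most $k^2$. So there are equivalent matrices $Q$ arbitrarily close to $P$ that are not twists.

Such a $Q$ has $QQ'\ne PP'$, since orthogonal transformations are twists. In the bipartite case it also gives a different rectangular matrix, since two rank $k$ factorizations of one matrix differ by a twist. Q.E.D.

## 4 CONCLUSION

For unrestricted loadings and a $2k^2$-connected complementary graph, the odd cycle criterion of Stanghellini (1997) and Vicard (2000) extends to any number of unobserved variables. Under these assumptions it answers the question on multi-factor models raised by Kuroki et al. (2005). When identification fails, equations (3) still describe every competing parameter, and hence every competing value of a total effect. The ambiguity has dimension at most $k(k+1)/2$, however many surrogate variables are observed.

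Three limitations remain. First, below connectivity $2k^2$ we give only a sufficient condition, and Theorem 4 shows that a complete criterion there must involve other obstructions. Second, the results hold for almost all parameters. They do not cover further prescribed zero loadings, or missing arrows among the unobserved variables. Third, the list $\mathcal F_k$ is finite and computable for every $k$, but we have described the locked splits explicitly only for $k\le2$.
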